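# The Neural Tangent Kernel at Worst-Case Weights with Minimum Over-parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bombari, Amani and Mondelli proved that a deep network with $\tilde\Omega(\sqrt N)$ neurons has a well-conditioned Neural Tangent Kernel (NTK) on $N$ random samples, provided that its weights are drawn independently of the samples. Trained weights do depend on the samples. We ask how singular such weights can make the NTK, and we answer up to logarithmic factors. Let the width be $n$ and let $N\le n^2/\mathrm{polylog}(n)$. Consider all weights of polylogarithmic norm whose forward and backward signals at the last hidden layer have not collapsed. Simultaneously for all of them, the lower bound known at initialization persists outside $\tilde O(n)$ samples and $\mathrm{polylog}(n)$ further directions. Both exceptions are necessary: the weights can annihilate any $\lfloor n/2\rfloor$ prescribed samples together with any prescribed direction. As applications, we show that in every such network all but $\tilde O(n)$ training outputs can be edited individually at nearly optimal cost, and we describe the residuals at stationary points of the loss.

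## 1 Introduction

The smallest eigenvalue of the NTK [12] measures how freely a network can move its outputs on the training set. A lower bound on it yields memorization and, while it persists, linear convergence of gradient descent [21]. For deep networks, such a bound was obtained with one layer of $\tilde\Omega(N)$ neurons in [20]. Bombari, Amani and Mondelli [4] reduced the requirement to $\tilde\Omega(N)$ *parameters*, which is the least possible.

Their theorem concerns a random initialization, and their optimization result extends it to a ball of vanishing radius. Neither applies to a network that has moved far in response to its data. A network of width $n\approx\sqrt N$ has about as many parameters as its kernel has eigenvalues, so one might expect it to be able to destroy a constant fraction of them. This suggests the following question:

> *How singular can the NTK of a minimally over-parameterized network become, and in which directions, if the weights are chosen after seeing the data?*

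**Main contributions.** We keep the concentration and smoothness assumptions of [4], but we put no distribution on the weights. Theorem 1 shows that, with probability $1-e^{-n^2}$, every bounded and non-collapsed network satisfies
$$K(\theta)\succeq c\,\kappa(\theta)\,(I-P_T-P_V),$$
up to a negligible ridge. Here $\kappa(\theta)=\tilde\Theta(n^2)$ is an explicit product of two variances, $P_T$ projects onto $\tilde O(n)$ coordinates, and $P_V$ projects onto a space of *polylogarithmic* dimension.

At minimum over-parameterization, only $\tilde O(\sqrt N)$ of the $N$ eigenvalues can therefore be small. Moreover, nearly all the small ones are caused by a short list of individual samples. Theorem 2 shows that both exceptional terms are needed, and that their sizes are optimal up to logarithmic factors.

**Proof ideas.** A union bound over the weights cannot control the smallest eigenvalue, because that eigenvalue can vanish. We apply the union bound to a different event: *for every network, the training set is close to a data set that looks fresh to that network*. The total squared displacement is $\tilde O(n^2)$, and it changes each row of the relevant Jacobian by a matrix of rank two.

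We then show that such a change can create only two kinds of near-null vectors. Localized ones are confined to $\tilde O(n)$ samples, which we find by Grothendieck–Pietsch factorization. Each spread one consumes an inverse polylogarithmic share of the whole displacement, so there are few of them. This locates the near-null vectors up to a relative error $1/2$. Projecting out the gradients of the exceptional samples and repeating the argument makes the error negligible. The matching construction combines the duplicated neurons of [4] with a Borsuk–Ulam argument.

Section 2 fixes the setting, and Section 3 states the results and outlines the proof. Section 4 gives the applications, Section 5 reviews earlier work, and Section 6 concludes. Full proofs are in the appendices.

## 2 Preliminaries

**Neural network setup.** We use the model of [4], with fixed depth $L\ge2$:
$$f_0(x)=x,\qquad f_l(x)=\phi(W_l^\top f_{l-1}(x))\quad(l\in[L-1]),\qquad f_L(x)=W_L^\top f_{L-1}(x).$$
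Here $W_l\in\mathbb R^{n_{l-1}\times n_l}$, $n_0=d$ and $n_L=1$. Put $n=\max_{0\le l<L}n_l$.

Let $\theta$ collect the weights, and let $F_L(\theta)=(f_L(x_i))_{i\in[N]}$. Let $J(\theta)$ be the Jacobian of $F_L$, and let $K(\theta)=JJ^\top$ be the NTK. The forward and backward signals of $W_{L-1}$ are
$$f(x)=f_{L-2}(x),\qquad b(x)=\operatorname{diag}(W_L)\,\phi'(W_{L-1}^\top f(x)).$$
The block $J_{L-2}$ of $J$ corresponding to $W_{L-1}$ has rows $f(x_i)b(x_i)^\top$. Its kernel $K_{L-2}=J_{L-2}J_{L-2}^\top$ satisfies $K\succeq K_{L-2}$.

**Assumption 1 (Data).** The samples $x_1,\dots,x_N$ are i.i.d. with law $P_X$, and $\mathbb E\|x\|_2^2=O(d)$. For a constant $c_0>0$, every $1$-Lipschitz function $\varphi$ and every $t>0$,
$$\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|>t)\le 2e^{-c_0t^2}.$$

**Assumption 2 (Activation function).** Both $\phi$ and $\phi'$ are Lipschitz.

**Admissible weights.** Fix $\Lambda\ge\log n$. The main case is $\Lambda=\mathrm{polylog}(n)$. With expectations taken over a fresh input, define
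$$\kappa(\theta)=\mathbb E\|f-\mathbb Ef\|_2^2\cdot\mathbb E\|b-\mathbb Eb\|_2^2,$$
$$\Theta=\Big\{\theta:\ \max_{l<L}\|W_l\|_{\rm op}\le\Lambda,\quad \|W_L\|_\infty\le\Lambda,\quad \kappa(\theta)\ge n^2/\Lambda\Big\}.$$
The last condition excludes collapse. Some such condition is needed, since $K_{L-2}$ has rank at most $n$ when $\kappa=0$.

When all widths are of order $n$, the random initialization of [4] has $\kappa$ of order $n^2$ and lies in $\Theta$ with high probability [4, Appendices B and C]. Membership in $\Theta$ does not require closeness to any initialization.

**Assumption 3 (Over-parameterization).** $N\le n^2/\Lambda^{C_0}$ for a sufficiently large constant $C_0$.

**Notation.** Constants $c,C,C_0$ depend only on $L$, on $\phi$ and on the constants in Assumption 1, and $n$ is sufficiently large. We write $a\lesssim a'$ for $a\le\Lambda^Ca'$. *The exponent hidden in $\lesssim$ never depends on $C_0$.*

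Matrices carry the Frobenius inner product, and $\|\cdot\|_*$ is the nuclear norm. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P_V^\perp=I-P_V$. For a set of indices $T$, we write $P_T$ for the coordinate projection and $z_T$ for the restriction of $z$.

Induction over the layers gives, for $\theta,\theta'\in\Theta$,
$$\|f\|_{\rm Lip}+\|b\|_{\rm Lip}\lesssim1,\qquad \|f(x)\|_2\lesssim\sqrt n+\|x\|_2,\qquad \|b(x)\|_2\lesssim\sqrt n,\tag{2.1}$$
$$\|f_\theta(x)-f_{\theta'}(x)\|_2+\|b_\theta(x)-b_{\theta'}(x)\|_2\lesssim(\sqrt n+\|x\|_2)\,\|\theta-\theta'\|_2.\tag{2.2}$$

## 3 NTK Bounds at Worst-Case Weights

**Theorem 1 (Uniform NTK bound).** *Under Assumptions 1–3, with probability at least $1-e^{-n^2}$ over the samples, the following holds for all $\theta\in\Theta$ simultaneously.*

*(a) There are a set $T\subset[N]$ with $|T|\le\Lambda^Cn$, and a space $V$ of vectors vanishing on $T$ with $\dim V\le\Lambda^C$, such that*
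$$K(\theta)+e^{-\Lambda}I\ \succeq\ 10^{-4}\,\kappa(\theta)\,(I-P_T-P_V).\tag{3.1}$$

*(b) All but $\Lambda^Cn$ eigenvalues of $K_{L-2}(\theta)$ lie between $(1-1/\Lambda)\kappa(\theta)$ and $(1+1/\Lambda)\kappa(\theta)$.*

Both $T$ and $V$ depend on $\theta$ and on the data. The ridge $e^{-\Lambda}$ is smaller than any power of $n$ once $\Lambda\ge\log^2n$. The event does not involve labels, so the theorem covers every training procedure whose output lies in $\Theta$.

The converse holds for arbitrary data.

**Theorem 2 (Prescribing the null space).** *Let $L\ge3$, let $\phi$ be odd and continuously differentiable, and let $x_1,\dots,x_N\in\mathbb R^d$. Take a set $T_0\subset[N]$, a $k$-dimensional space $V_0\subset\mathbb R^N$, and an integer $m\ge1$ with*
$$|T_0|+k(m+1)+m\le d.$$
*Then there is a network with $n_1=\dots=n_{L-2}=m$, $n_{L-1}=2m$, $\max_{l<L}\|W_l\|_{\rm op}\le\sqrt2$ and $\|W_L\|_\infty=1$ such that*
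$$\ker K(\theta)\supseteq\mathbb R^{T_0}+V_0 .$$
*For $\phi=\tanh$ and $P_X=\mathcal N(0,I_d)$, this network has $\kappa(\theta)=c_Lm^2$, where $c_L>0$ depends only on $L$.*

To compare the two theorems, use $\tanh$ and Gaussian data with $N\ge d=n$. Take $|T_0|=\lfloor n/2\rfloor$ and $m=\lfloor n/(2k+2)\rfloor-1$. The resulting network lies in $\Theta$ for $1\le k\le c\sqrt\Lambda$.

- *The set $T$ is needed.* The null space has dimension at least $\lfloor n/2\rfloor$, so (3.1) forces $|T|+\dim V\ge\lfloor n/2\rfloor$.
- *The space $V$ is needed.* Let $V_0$ be spanned by the indicators of $k$ disjoint blocks of $\lfloor N/k\rfloor$ samples. Its unit vectors satisfy $z_i^2\le2k/N$. If $|T|\le N/(4k)$ and $\dim V<k$, then one of them is orthogonal to $V$ and has $\|z_T\|_2^2\le1/2$, which contradicts (3.1).

### 3.1 Roadmap of the proof of Theorem 1

If $N<n$, the theorem is trivial with $T=[N]$. From now on, $N\ge n$.

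**Part 1: Centering by projection.** Let $\nu=\mathbb Ef$, $\eta=\mathbb Eb$, $\tilde f=f-\nu$, $\tilde b=b-\eta$ and $A=\mathbb E[\tilde f\tilde b^\top]$. Let $H_\theta$ be the span of $A$ and of all matrices of the form $\nu v^\top$ or $u\eta^\top$. Its dimension is at most $2n+1$. For every subspace $H\supseteq H_\theta$,
$$\xi(x):=P_H^\perp\big(f(x)b(x)^\top\big)=P_H^\perp\big(\tilde f(x)\tilde b(x)^\top-A\big).\tag{3.2}$$
Thus one projection performs the three centerings of [4], and it can only decrease the kernel. The next result describes the projected gradients of fresh samples (Appendix A).

**Proposition 3.1 (Fresh samples).** *Fix $\theta\in\Theta$, a subspace $H\supseteq H_\theta$ with $\dim H\le4N$, and integers $n\le s\le N$ and $k\le n$. Fix $U\in\mathbb R^{s\times k}$ with $\|U\|_{\rm op}\le1$ and rows of norm at most $\rho$, where $\rho\ge n^{-1/2}$.*

*Let $x_1',\dots,x_s'$ be i.i.d. from $P_X$. Put $\xi_j'=\xi(x'_j)$, and let $\Xi'$ have rows $\xi_j'/\sqrt{\kappa(\theta)}$. With probability at least $1/2$:*

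*(i) $\max_j\|x_j'\|_2\lesssim\sqrt n$ and $\|\Xi'\Xi'^\top-I\|_{\rm op}\le\Lambda^{-2}$;*

*(ii) for every matrix $M$, the vector $(\langle M,\xi_j'\rangle)_j$ is the sum of a vector of $\ell_\infty$ norm $\lesssim\|M\|_*$ and a vector of $\ell_1$ norm $\lesssim n\|M\|_*$;*

*(iii) for every matrix $M$, $\ \|\sum_j\langle M,\xi_j'\rangle U_{j:}\|_2\lesssim n\rho\|M\|_*$.*

**Part 2: Comparing with fresh samples.** Probability $1/2$ suffices, because the training set is close to any event of that probability (Appendix B).

**Proposition 3.2 (Distance to a likely event).** *Let $\mathcal A\subset(\mathbb R^d)^s$ have $P_X^{\otimes s}$-probability at least $1/2$, and let $X\sim P_X^{\otimes s}$. For every $t>0$, with probability at least $1-e^{-t}$ there is $X'\in\mathcal A$ with $\|X-X'\|_F^2\le C(s+t)$.*

**Part 3: Locating the near-null vectors.** For $S\subset[N]$, use (3.2) with
$$H=H_\theta+\operatorname{span}\{f(x_i)b(x_i)^\top:i\notin S\},\tag{3.3}$$
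and let $\Xi_{\theta,S}$ have rows $\xi(x_i)/\sqrt{\kappa(\theta)}$ for $i\in S$.

The set $\Theta$ lies in a ball of radius $\Lambda\sqrt{Ln}$ in dimension at most $Ln^2$. It therefore has a Euclidean $e^{-\Lambda^2}$-net $\Theta_0\subset\Theta$ with $\log|\Theta_0|\le2L\Lambda^2n^2$. The central step is the following (Appendix C).

**Theorem 3 (One round of deletion).** *With probability at least $1-e^{-2n^2}$, the following holds for all $\theta\in\Theta_0$ and all $S\subset[N]$. There are $S'\subset S$ with $|S\setminus S'|\lesssim n$, and a subspace of $\mathbb R^S$ of codimension $\lesssim1$, on which*
$$\|z_{S'}\|_2\le\tfrac12\|z\|_2+30\,\|\Xi_{\theta,S}^\top z\|_2.\tag{3.4}$$

The cost of a round does not grow with the number of samples already deleted. We can therefore iterate (3.4), and this proves Theorem 1 (Appendix D). Theorem 2 is proved in Appendix E.

## 4 Two Applications: Label Editing and Optimization

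**Editing a memorized label.** Suppose that we want to change one training output of a trained network and preserve the others. Theorem 1 shows that this is possible for almost every sample, however the network was obtained.

**Corollary 4.1 (Editing).** *Under Assumptions 1–3, with probability at least $1-e^{-n}$, the following holds for all $\theta\in\Theta$. For all but $\Lambda^Cn$ indices $i$, there is an update $\Delta$ of $W_{L-1}$ with $\|\Delta\|_F\le100/\sqrt{\kappa(\theta)}$ such that*
$$\|F_L(\theta+t\Delta)-F_L(\theta)-te_i\|_2\le\frac{\Lambda^C|t|}{\sqrt n}\qquad\text{for all }|t|\le1 .$$

The error is measured for the nonlinear network and on all $N$ samples, including the exceptional ones. The three bounds are optimal up to powers of $\Lambda$:

- The rows of $J$ have norm $\lesssim n$, so the update cannot be much smaller.
- The $\lfloor n/2\rfloor$ samples in $T_0$ in Theorem 2 cannot be edited to first order.
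- If $V_0$ is spanned by the indicator of $D+1$ samples, then $\|J\Delta-e_i\|_2\ge(D+1)^{-1/2}$ for each of them and every $\Delta$. No smaller error can be guaranteed with $D$ exceptions.

**Stationary points.** Let $\mathcal L(\theta)=\frac12\|r\|_2^2$, where $r=F_L(\theta)-Y$.

**Corollary 4.2 (Loss landscape).** *On the event of Theorem 1, for all labels $Y\in\mathbb R^N$ and all $\theta\in\Theta$,*
$$\|\nabla\mathcal L(\theta)\|_2^2\ge10^{-4}\kappa(\theta)\,\|(I-P_T-P_V)r\|_2^2-e^{-\Lambda}\|r\|_2^2 .$$
*If $\mathcal L(\theta)=0$, then the Hessian has at least $N-\Lambda^Cn$ eigenvalues of size at least $(1-1/\Lambda)\kappa(\theta)$.*

At a stationary point, the residual outside $\tilde O(n)$ samples thus lies, up to negligible error, in a space of polylogarithmic dimension determined by the weights and the inputs.

Stationary points of large loss cannot be excluded. The network of Theorem 2 has zero output, like the initialization in Section 4 of [4]. Taking $V_0=\operatorname{span}(Y)$ makes it stationary with loss $\|Y\|_2^2/2$, whatever the labels are. Both corollaries are proved in Appendix F.

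## 5 Related Work and Discussion

**Weights independent of the data.** The smallest NTK eigenvalue is bounded for two-layer networks in [19, 24], and for deep networks with a wide layer in [13, 20]. The closest work is [4]. From it we take the restriction to $K_{L-2}$, the centered rows, and the use of [1, 2], a combination that goes back to [24]. Part (i) of Proposition 3.1 is essentially the argument of [4] after a projection.

Benigni and Paquette [3] compute the limiting two-layer spectrum when $N$ is proportional to the number of parameters. Fan, Ma, Paquette and Wang [10] prove local laws for independent feature vectors with dependent coordinates. These results do not allow an arbitrary dependence of the weights on the samples.

**Weights that depend on the data.** Generic rank theorems [16, 25] hold outside a null set of weights. They do not describe that set, which contains every stationary point of positive loss. Uniform statements are available for two-layer networks with quadratic activation [24], or with nearly equidistributed weights [27]. Spectra along specific training dynamics are studied in [14, 26]. To our knowledge, no earlier result bounds the number of small NTK eigenvalues, or locates their eigenvectors, uniformly over bounded deep networks of sub-linear width.

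**Origins of the tools.** Bubeck and Sellke [6] balance the entropy of the parameters against concentration of the inputs to prove a law of robustness. Part 2 uses the same balance. Proposition 3.2 adapts Maurey's infimum convolution argument [17], allowing a constant loss in each factor.

Removing coordinates through Grothendieck–Pietsch factorization is a device of Bourgain and Tzafriri [5], applied to random graphs in [15]. Treating localized and spread vectors separately is standard in the study of invertibility [23]. The topological step is a Borsuk–Ulam theorem for Stiefel manifolds [7, 9], whose short proof we include. Duplicating neurons to obtain zero output also appears in [8].

## 6 Concluding Remarks

At minimum over-parameterization, bounded and non-collapsed weights can spoil the NTK on $\tilde\Theta(\sqrt N)$ samples and in polylogarithmically many further directions, and no more. The layers before $W_{L-1}$ enter the proof only through (2.1), (2.2) and the size of the net. They may therefore be replaced by any architecture satisfying those bounds.

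We have not optimized the powers of $\Lambda$. We also do not prove that a particular training algorithm stays in $\Theta$. The proof needs $\phi'$ to be Lipschitz in the last hidden layer, so a ReLU in that layer is not covered.

## A Proofs for Part 1: Fresh Samples

We use three known inequalities. Here $\|a\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|a|/t}\le2\}$, and the $\psi_1$ norm of a vector is the supremum over its unit marginals.

**Hanson–Wright** ([1]; [4, Lemma B.5]). Under Assumption 1, if $u(x)$ and $v(x)$ are centered Lipschitz maps, then
$$\|u^\top Mv-\mathbb E\,u^\top Mv\|_{\psi_1}\le C\big(\|u\|_{\rm Lip}^2+\|v\|_{\rm Lip}^2\big)\|M\|_F.$$

**Gram matrices** ([2, Theorem 3.2], specialized as in [4, Appendix E.2]). Let $\zeta_1,\dots,\zeta_s\in\mathbb R^p$ be independent and centered, with $\psi_1$ norms at most $\psi$. Let $s<p/256$ and $\psi'\ge1$. Then the off-diagonal part of their Gram matrix has operator norm at most $C(\psi+\psi')^2s^{1/4}p^{3/4}$, with probability at least
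$$1-e^{-c\sqrt s}-\mathbb P\big(\max_j\|\zeta_j\|_2\ge\psi'\sqrt p\big).$$

**Bernstein.** Let $a_j$ be independent and centered, with $\|a_j\|_{\psi_1}\le\psi$. For fixed $w$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_jw_ja_j\Big|\le C\psi\big(\sqrt t\,\|w\|_2+t\|w\|_\infty\big).$$

We also use that a unit sphere in dimension at most $n$ has a $1/2$-net of size at most $5^n$. The convex hull of such a net contains the ball of radius $1/2$.

**Proof of Proposition 3.1.** By Hanson–Wright and (2.1), the centered matrix $\tilde f\tilde b^\top-A$ has $\psi_1$ norm at most some $\psi\lesssim1$. The same holds for its projection $\xi$. We show that each item fails with probability $o(1)$.

*(i)* The bound on $\|x'_j\|_2$ follows from Assumption 1 and a union bound.

Unit marginals of $\tilde f$ and $\tilde b$ have variance $\lesssim1$. Hence $v_f=\mathbb E\|\tilde f\|_2^2$ and $v_b=\mathbb E\|\tilde b\|_2^2$ are $\lesssim n$. Cauchy–Schwarz gives $\|A\|_{\rm op}\lesssim1$, so $\|A\|_F\lesssim\sqrt n$.

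With probability at least $1-n^{-3}$, a fresh input satisfies
$$\big|\|\tilde f\|_2-\sqrt{v_f}\big|+\big|\|\tilde b\|_2-\sqrt{v_b}\big|\lesssim1,\qquad \|P_H(\tilde f\tilde b^\top-A)\|_F\lesssim\sqrt N.$$
The first estimate is Lipschitz concentration, together with the fact that the mean and the root mean square of a nonnegative variable differ by at most its standard deviation. The second follows from the $\psi_1$ bound, applied to each element of an orthonormal basis of $H$.

Since $\kappa=v_fv_b$ and $N\ge n$, we obtain $\big|\|\xi_j'\|_F-\sqrt\kappa\big|\lesssim\sqrt N$ for all $j$, with probability $1-o(1)$. The diagonal entries of $\Xi'\Xi'^\top-I$ are then $\lesssim\sqrt N/n$ in absolute value.

For the off-diagonal part, pad the vectors with zeros to dimension $p=n^2$ and use the Gram matrix bound with $\psi'\lesssim1$. Altogether,
$$\|\Xi'\Xi'^\top-I\|_{\rm op}\lesssim(N/n^2)^{1/4}.$$
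By Assumption 3, the left side is at most $\Lambda^{-2}$ when $C_0$ is large.

*(ii)* Put $\tau=\psi\log(2s)\lesssim1$, and consider the convex function
$$\Gamma(M)=\sum_j\big(|\langle M,\xi_j'\rangle|-\tau\big)_+ .$$
For $\|M\|_F=1$, independence gives $\mathbb Ee^{\Gamma(M)/\psi}\le(1+2e^{-\tau/\psi})^s\le e$. Thus, with probability at least $1-25^ne^{1-4n}$, we have $\Gamma(uv^\top)\le4\psi n$ for all $u,v$ in the two $1/2$-nets.

Every $M$ with $\|M\|_*\le1/4$ is a convex combination of these matrices $uv^\top$. By convexity and rescaling, every $M$ satisfies
$$\sum_j\big(|\langle M,\xi_j'\rangle|-4\tau\|M\|_*\big)_+\le16\psi n\|M\|_* .$$
Clipping the entries at $\pm4\tau\|M\|_*$ gives the decomposition.

*(iii)* For a unit vector $w\in\mathbb R^k$, we have $\|Uw\|_2\le1$ and $\|Uw\|_\infty\le\rho$. Apply Bernstein's inequality with $t=6n$ to the trilinear form
$$\sum_j(Uw)_j\langle uv^\top,\xi_j'\rangle,$$
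and take a union bound over the at most $125^n$ triples $(u,v,w)$ from the three nets. The supremum over unit vectors is at most $8$ times the maximum over the nets. It is therefore $\lesssim\sqrt n+n\rho\le2n\rho$. The singular value decomposition of $M$ gives the claim. ∎

## B Proofs for Part 2: Distance to a Likely Event

**Proof of Proposition 3.2.** Let $a=c_0/6$. For a bounded Borel function $h$, write
$$h^\square(x)=\inf_y\{h(y)+a\|x-y\|_2^2\}.$$
We prove by induction that, on $(\mathbb R^d)^s$,
$$\mathbb Ee^{h^\square}\cdot\mathbb Ee^{-h}\le e^{3s}.\tag{B.1}$$

Let $s=1$, and normalize $\mathbb Ee^{-h}=1$. Some integer $i\ge1$ satisfies $\mathbb P(h\le2-i)\ge e^{-2i}$. Otherwise we would have
$$\mathbb Ee^{-h}\le e^{-1}+\sum_{i\ge1}e^{i-1}e^{-2i}<1.$$
Let $u(x)$ be the distance from $x$ to $\{h\le2-i\}$. This function is $1$-Lipschitz and vanishes with probability at least $e^{-2i}$. Assumption 1 therefore gives $c_0(\mathbb Eu)^2\le2i+\log2\le3i$. Consequently,
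$$h^\square\le2-i+2a(\mathbb Eu)^2+2a(u-\mathbb Eu)^2\le2+\tfrac{c_0}3(u-\mathbb Eu)^2 .$$
Integrating the tail bound gives $\mathbb Ee^{h^\square}\le e^2\big(1+\int_1^\infty2v^{-3}dv\big)=2e^2\le e^3$.

For the induction step, write a point as $(x,w)\in\mathbb R^d\times(\mathbb R^d)^{s-1}$, and define $g$ by $e^{-g(x)}=\mathbb E_we^{-h(x,w)}$. For every $x'$,
$$h^\square(x,w)\le a\|x-x'\|_2^2+h(x',\cdot)^\square(w).$$
Exponentiate, integrate over $w$ using the induction hypothesis, and minimize over $x'$. This gives
$$\mathbb E_we^{h^\square(x,w)}\le e^{3(s-1)}e^{g^\square(x)}.$$
The case $s=1$, applied to $g$, completes the proof of (B.1).

Finally, take $h=v\mathbf 1_{\mathcal A^c}$ and let $v\to\infty$. We obtain $\mathbb E\exp(a\operatorname{dist}(X,\mathcal A)^2)\le2e^{3s}$, and Markov's inequality concludes the proof. ∎

## C Proofs for Part 3: One Round of Deletion

We use the little Grothendieck theorem in its factorization form ([11]; see [22, Section 5]). For every real matrix $G$, there is a probability vector $\mu$ such that
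$$\|Gy\|_2^2\le\frac\pi2\,\|G\|_{\ell_\infty\to\ell_2}^2\sum_j\mu_jy_j^2\qquad\text{for all }y.\tag{C.1}$$

**Proof of Theorem 3.** If $|S|<n$, take $S'=\emptyset$. We consider only $|S|\ge n$. Set
$$\delta=\frac1{30},\qquad R=\Lambda^{C_1},\qquad \rho^2=\frac R{\delta^2n},\qquad k=\Big\lceil\frac{R^2}{\delta^4}\Big\rceil .$$
The constant $C_1$ is fixed in Step 1, from estimates whose exponents do not depend on $k$, $\rho$ or $C_0$. We then take $C_0$ so large that $kN\le n^2$. In particular, $k\le n$.

*Step 1: Surrogate samples.* Let $\mathcal U_S$ be the set of matrices in $\mathbb R^{S\times k}$ with operator norm at most $1$ and rows of norm at most $\rho$. Fix a $\delta$-net of $\mathcal U_S$ in operator norm, contained in $\mathcal U_S$ and of size at most $90^{Nk}$. There are at most $\exp(\Lambda^3n^2/2)$ triples $(\theta,S,U)$ with $\theta\in\Theta_0$ and $U$ in this net.

Fix a triple and condition on $(x_i)_{i\notin S}$. The space $H$ in (3.3) is then fixed and has dimension at most $4N$, while $(x_i)_{i\in S}$ remain i.i.d. Apply Proposition 3.2, with $t=\Lambda^3n^2$, to the event of Proposition 3.1.

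A union bound shows that, with probability at least $1-e^{-2n^2}$, *every* triple has a surrogate $(x_i')_{i\in S}$ satisfying (i)–(iii) and
$$\sum_{i\in S}\|x_i-x_i'\|_2^2\lesssim n^2.$$
The rest of the proof is deterministic.

For a triple and its surrogate, put
$$\begin{aligned}D_i&=f(x_i)b(x_i)^\top-f(x_i')b(x_i')^\top\\&=\big(f(x_i)-f(x_i')\big)b(x_i)^\top+f(x_i')\big(b(x_i)-b(x_i')\big)^\top .\end{aligned}$$
By (2.1) and (i), $\|D_i\|_*\lesssim\sqrt n\,\|x_i-x_i'\|_2$. Hence
$$\sum_{i\in S}\|D_i\|_*^2\lesssim n^3.\tag{C.2}$$

Write $\Xi=\Xi_{\theta,S}$ and $G=(\Xi-\Xi')\Xi'^\top$. Since $\xi_j'\perp H$, we have $G_{ij}=\langle D_i,\xi_j'\rangle/\kappa$.

Apply (ii) to each $D_i$. This gives $G=G_0+G_1$, where row $i$ of $G_0$ has $\ell_\infty$ norm $\lesssim\|D_i\|_*/n^2$ and row $i$ of $G_1$ has $\ell_1$ norm $\lesssim\|D_i\|_*/n$. By (iii), row $i$ of $GU$ has $\ell_2$ norm $\lesssim\rho\|D_i\|_*/n$. Square these bounds and sum over $i$ using (C.2). For a suitable $C_1$,
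$$\max_j\|G_0e_j\|_2^2\le\frac Rn,\qquad \|G_1\|_{\ell_\infty\to\ell_2}^2\le Rn,\qquad \|GU\|_F^2\le Rn\rho^2\le\delta^2k.\tag{C.3}$$

Let $\mathcal N$ be the span of the eigenvectors of $\Xi\Xi^\top$ with eigenvalue at most $\delta^2$. This space does not depend on $U$ or on the surrogate. If $Z$ has orthonormal columns in $\mathcal N$, then
$$Z+G^\top Z=\Xi'\Xi^\top Z+(I-\Xi'\Xi'^\top)Z.$$
Thus (i) gives, for every surrogate associated with $(\theta,S)$,
$$\|Z+G^\top Z\|_{\rm op}\le3\delta.\tag{C.4}$$

*Step 2: The deleted samples.* Fix $(\theta,S)$, and take the surrogate of an arbitrary element of the net. Apply (C.1) to its matrix $G_1$, and set
$$S'=\{j\in S:\mu_j\le\delta^2/(2Rn)\}.$$
Then $|S\setminus S'|\le2Rn/\delta^2\lesssim n$ and $\|G_1P_{S'}\|_{\rm op}\le\delta$.

We claim that every $Z\in\mathbb R^{S\times k}$ with orthonormal columns in $\mathcal N$ satisfies
$$\|P_{S'}Z\|_F^2<k/4.\tag{C.5}$$
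To prove this, split $S'$ into $S_1=\{j\in S':\|Z_{j:}\|_2>\rho\}$ and $S_2=S'\setminus S_1$.

*Step 3: The localized part.* Since $|S_1|\le k/\rho^2$, the first bound in (C.3) gives $\|G_0P_{S_1}\|_F^2\le\delta^2k$. Now
$$P_{S_1}Z=P_{S_1}(Z+G^\top Z)-(G_0P_{S_1})^\top Z-(G_1P_{S_1})^\top Z .$$
By (C.4) and Step 2, $\|P_{S_1}Z\|_F\le(3\delta+\delta+\delta)\sqrt k=5\delta\sqrt k$.

*Step 4: The spread part.* The matrix $P_{S_2}Z$ belongs to $\mathcal U_S$. Choose $U$ in the net within $\delta$ of it. Let $\hat G$ be the matrix $G$ built from the surrogate of *this* triple $(\theta,S,U)$. Then (C.3) and (C.4) give
$$\begin{aligned}\|P_{S_2}Z\|_F^2&=\langle P_{S_2}Z,Z\rangle\le\delta k+\langle U,Z\rangle\\&=\delta k+\langle U,Z+\hat G^\top Z\rangle-\langle\hat GU,Z\rangle\\&\le\delta k+3\delta k+\delta k .\end{aligned}$$
Since $25\delta^2+5\delta=7/36<1/4$, Steps 3 and 4 prove (C.5).

*Step 5: Conclusion.* By (C.5), the restriction of $P_{S'}$ to $\mathcal N$ has fewer than $k$ singular values above $1/2$. Let $\mathcal N_1\subset\mathcal N$ be the span of the corresponding right singular vectors.

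Write any $z\perp\mathcal N_1$ as $z^0+z^1$, with $z^0\in\mathcal N\cap\mathcal N_1^\perp$ and $z^1\perp\mathcal N$. Then $\|P_{S'}z^0\|_2\le\|z\|_2/2$ and $\|z^1\|_2\le\|\Xi^\top z\|_2/\delta$. This proves (3.4) on $\mathcal N_1^\perp$. ∎

## D Proof of Theorem 1

We work on the event constructed in Appendix C, intersected with $\{\max_i\|x_i\|_2\le\Lambda n\}$. By Assumption 1, this has probability at least $1-e^{-n^2}$.

Given $\theta\in\Theta$, choose $\theta_0\in\Theta_0$ within distance $e^{-\Lambda^2}$. Write $\kappa=\kappa(\theta)$ and $\kappa_0=\kappa(\theta_0)$. By (2.1) and (2.2),
$$\|J_{L-2}(\theta)-J_{L-2}(\theta_0)\|_F+|\kappa-\kappa_0|\le\Lambda^Cn^3e^{-\Lambda^2}\le e^{-\Lambda^2/2}.\tag{D.1}$$

**Part (a).** Put $\bar J=J_{L-2}(\theta)P^\perp_{H_{\theta_0}}$ and $\bar J_0=J_{L-2}(\theta_0)P^\perp_{H_{\theta_0}}$. The space $H$ in (3.3), taken at $\theta_0$, contains $H_{\theta_0}$ and the rows indexed by $[N]\setminus S$. Hence, for all $z\in\mathbb R^N$ and all $S$,
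$$\sqrt{\kappa_0}\,\|\Xi_{\theta_0,S}^\top z_S\|_2=\|P_H^\perp J_{L-2}(\theta_0)^\top z\|_2\le\|\bar J_0^\top z\|_2 .$$

Start from $[N]$ and apply Theorem 3 a total of $q=\lceil\Lambda^2\rceil$ times, each time to the set retained in the previous round. Let $S$ be the final set and $T=[N]\setminus S$. Then $|T|\lesssim n$.

Each round imposes $\lesssim1$ linear conditions on a restriction of $z$. So, on a subspace $\mathcal W\subset\mathbb R^N$ of codimension $\lesssim1$,
$$\|z_S\|_2\le2^{-q}\|z\|_2+60\,\|\bar J_0^\top z\|_2/\sqrt{\kappa_0}.$$
By (D.1) and $\kappa_0\lesssim n^2$, this implies $\sqrt{\kappa_0}\|z_S\|_2\le60\|\bar J^\top z\|_2+e^{-\Lambda}\|z\|_2$. Set $\bar K=\bar J\bar J^\top+e^{-\Lambda}I$. Squaring and using $\kappa\le1.1\kappa_0$, we get
$$z^\top\bar Kz\ge10^{-4}\kappa\,\|z_S\|_2^2\qquad(z\in\mathcal W).\tag{D.2}$$

Let $\Sigma$ be the Schur complement of $\bar K$ on $\mathbb R^S$, so that
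$$y^\top\Sigma y=\min\{z^\top\bar Kz:z_S=y\}.$$
Since $\bar K\succ0$, the minimizer is a linear function of $y$. It lies in $\mathcal W$ for all $y$ in a subspace of codimension $\lesssim1$. By (D.2), $\Sigma$ therefore has $\lesssim1$ eigenvalues below $10^{-4}\kappa$.

Let $V$ be the span of the corresponding eigenvectors, extended by zero on $T$. For every $z$, we have $z^\top\bar Kz\ge z_S^\top\Sigma z_S$. Hence
$$\bar K\succeq10^{-4}\kappa\,(I-P_T-P_V).\tag{D.3}$$
As $K(\theta)\succeq K_{L-2}(\theta)\succeq\bar J\bar J^\top$, this proves (3.1).

**Part (b).** Take a surrogate for $\theta_0$ and $S=[N]$. The matrix $J_{L-2}(\theta_0)/\sqrt{\kappa_0}$ differs from $\Xi$ by a matrix of rank at most $2n+1$.

By (C.2), $\|\Xi-\Xi'\|_F^2\lesssim n$. Thus $\Xi-\Xi'$ is the sum of a matrix of rank $\lesssim n$ and a matrix of operator norm at most $\Lambda^{-2}$.

By (i) and (D.1), $J_{L-2}(\theta)/\sqrt{\kappa_0}$ is then a perturbation of rank $\lesssim n$ of a matrix whose $N$ singular values lie in $[1-3\Lambda^{-2},1+3\Lambda^{-2}]$. Interlacing and (D.1) give the claim. ∎

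## E Proof of Theorem 2

Take
$$W_1=[w_1,\dots,w_m],\qquad W_l=I_m\ \ (2\le l\le L-2),\qquad W_{L-1}=[I_m,I_m],\qquad W_L=\begin{pmatrix}\mathbf 1_m\\-\mathbf 1_m\end{pmatrix},$$
where $w_1,\dots,w_m\in\mathbb R^d$ are unit vectors to be chosen.

The output is identically zero, and $W_{L-1}b(x)=0$. Hence the gradients with respect to $W_1,\dots,W_{L-2}$ vanish. Let $\alpha$ be the $(L-2)$-fold composition of $\phi$. Up to signs and repetitions, the remaining gradient entries are
$$g_{a,0}(x)=\phi\big(\alpha(w_a^\top x)\big),\qquad g_{a,j}(x)=\alpha(w_a^\top x)\,\phi'\big(\alpha(w_j^\top x)\big),\qquad a,j\in[m].$$
Since $\phi$ and $\alpha$ are odd and $\phi'$ is even, each $g_{a,j}$ with $0\le j\le m$ is odd in $w_a$ and even in every other column of $W_1$.

Let $z^1,\dots,z^k$ be a basis of $V_0$. For each $a\in[m]$, impose the $r=|T_0|+k(m+1)$ equations
$$w_a^\top x_i=0\quad(i\in T_0),\qquad \sum_{i=1}^Nz_i^h\,g_{a,j}(x_i)=0\quad(h\in[k],\ 0\le j\le m).$$
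Impose also $w_a^\top w_j=0$ for $a<j$.

Let $\gamma_a$ be the tautological line bundle of the $a$-th factor of $(\mathbb{RP}^{d-1})^m$. By their parities, the left sides of these equations form a continuous section of
$$\bigoplus_a\gamma_a^{\oplus r}\ \oplus\ \bigoplus_{a<j}\gamma_a\otimes\gamma_j .$$
The top Stiefel–Whitney class of this bundle is
$$\prod_at_a^r\prod_{a<j}(t_a+t_j)\ \in\ \mathbb F_2[t_1,\dots,t_m]/(t_1^d,\dots,t_m^d).$$
This is a nonzero polynomial of degree $r+m-1\le d-1$ in each variable, so it is nonzero in the quotient. A bundle with a nowhere vanishing section has zero top class [18, §4]. Therefore the equations have a common solution.

At this solution, $W_1$ has orthonormal columns, which gives the norm bounds. The rows of $J$ indexed by $T_0$ vanish because $\alpha(0)=\phi(0)=0$, and $J^\top z=0$ for all $z\in V_0$.

For Gaussian inputs, each $w_a^\top x$ is distributed as a standard normal variable $g$. Thus
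$$\kappa(\theta)=2m^2\operatorname{Var}(\alpha(g))\operatorname{Var}\big(\phi'(\alpha(g))\big),$$
and both variances are positive for $\tanh$. ∎

## F Proofs of the Corollaries

**Proof of Corollary 4.1.** We may assume $N\ge n$. We add two events to that of Appendix D. The first is $\max_j\|x_j\|_2\le\Lambda\sqrt n$. The second is that, for all $\theta_0\in\Theta_0$, the matrix with rows $f_{\theta_0}(x_j)-\mathbb Ef_{\theta_0}$ has operator norm $\lesssim n$.

For fixed unit vectors $u,v$, the sum $\sum_ju_j\langle v,\tilde f_{\theta_0}(x_j)\rangle$ is sub-Gaussian with norm $\lesssim1$. A union bound over $1/2$-nets and over $\Theta_0$ shows that the second event fails with probability at most $e^{-n^2}$. With Assumption 1 for the first event, the total failure probability is at most $e^{-n}$.

Keep the notation of Appendix D, and put $Q=I-P_T-P_V$. Exclude the indices in $T$ and those with $(P_V)_{ii}>1/n$. There are at most $|T|+n\dim V\lesssim n$ of them. For any other $i$, the vector $y=Qe_i$ satisfies $\|y-e_i\|_2\le n^{-1/2}$. By (D.3),
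$$y^\top\bar K^{-1}y=\sup_z\{2y^\top Qz-z^\top\bar Kz\}\le10^4/\kappa .$$

Put $z=\bar K^{-1}y$ and $\Delta=\bar J^\top z$. Then $\|\Delta\|_F^2+e^{-\Lambda}\|z\|_2^2\le10^4/\kappa$, which gives the bound on $\Delta$. Since $\Delta\perp H_{\theta_0}$, we have $J_{L-2}(\theta)\Delta=\bar J\Delta=y-e^{-\Lambda}z$. Therefore
$$\|J_{L-2}(\theta)\Delta-e_i\|_2\le n^{-1/2}+100\,e^{-\Lambda/2}/\sqrt\kappa\le2n^{-1/2}.$$

It remains to bound the Taylor remainder. Since $\phi'$ is Lipschitz and $\|W_L\|_\infty\le\Lambda$, the remainder at sample $j$ is $\lesssim t^2\|\Delta^\top f(x_j)\|_2^2$ in absolute value.

The first added event gives $\max_j\|\Delta^\top f(x_j)\|_2\lesssim\sqrt n\,\|\Delta\|_F\lesssim n^{-1/2}$. Moreover, $\Delta\perp H_{\theta_0}$ implies $\Delta^\top\mathbb Ef_{\theta_0}=0$. The second event and (2.2) then give
$$\sum_j\|\Delta^\top f(x_j)\|_2^2\lesssim n^2\|\Delta\|_F^2\lesssim1.$$
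Thus the vector of remainders has $\ell_2$ norm $\lesssim t^2/\sqrt n$, and the claim follows. ∎

**Proof of Corollary 4.2.** We have $\|\nabla\mathcal L\|_2^2=r^\top Kr$, so the first claim is (3.1) evaluated at $r$. When $r=0$, the Hessian exists and equals $J^\top J$. Its nonzero eigenvalues are those of $K\succeq K_{L-2}$, and Theorem 1(b) applies. ∎
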